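# Ridge Regression from Cycle Balance: An Elementary Proof of the Resetting Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Jolakoski recently studied least-squares gradient flow that is sent back to the origin at renewal times. He found the spectral filter of its stationary mean and showed that it is the ridge filter exactly when the reset intervals are exponential. We derive this theorem from one identity: on average, a reset removes the displacement that the drift builds up during a cycle. For Poisson resetting, the identity is the ridge normal equation. In a single eigendirection, it is the general filter formula. Uniqueness follows because a high power of a single mode approaches a step function. The proof does not use the equilibrium-age distribution or the uniqueness theorem for Laplace transforms, and it covers singular designs and every reset law with finite mean. The same balance gives the stationary covariance of Poisson resetting under additive noise.

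## 1 Introduction

Ridge regression stabilizes least squares by keeping a fraction $\mu/(\mu+\lambda)$ of the fitted coefficient in each direction of curvature $\mu$ [1]. The same shrinkage can be obtained without a penalty, by averaging along an optimization path. Neu and Rosasco showed this for geometrically weighted gradient iterates and interpreted the weights as a random stopping time [2]. Wu, Braverman and Yang treated other schemes, including continuous time [3], and Tibshirani expressed ridge as a Laplace transform of gradient flow [4].

In statistical physics, such averages arise when a process is repeatedly restarted [5, 6]. Jolakoski [7] joined the two subjects. His main theorem says that Poisson resetting has ridge as its stationary mean, that every renewal law induces an explicit filter, and that no other renewal law gives the ridge filter. His is the only proof of the full statement that we know. It obtains the Poisson identity from an evolution equation for the mean, and again from a double integral of matrix exponentials. For general laws, it computes the equilibrium-age distribution and then its Laplace transform. The last step identifies a law from its transform. That step rests on Lerch's uniqueness theorem [8], whose usual proof rests on the Weierstrass approximation theorem.

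Here we integrate the equation of motion over one reset cycle and deduce everything from the result. The devices involved are classical. The cycle identity is an instance of rate conservation in queueing theory [9], and Peköz and Röllin use the same relation to define equilibrium distributions [10]. The Poisson step is the simplest case of the principle that Poisson arrivals see time averages [11]. Recovering a law from its transform through approximate step functions is an old strategy [12, Ch. XIII]. Our step functions adapt those in Kuhn's proof of the Weierstrass theorem [13, 14]. The contribution is their combination into a proof of the resetting theorem, which quotes none of these results.

Section 2 states the theorem, derives the balance identity and settles the Poisson case. Section 3 obtains the filter and proves uniqueness, completing the proof. Section 4 applies the method to fluctuations, and Section 5 compares the two proofs. The appendices contain side remarks.

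## 2 Linear Models: A Balance Identity for the Stationary Mean

Given a design matrix $X$ and a response $y$, put $H=X^\top X$ and $b=X^\top y$. The minimum-norm least-squares solution $w^\star=H^+b$ satisfies $Hw^\star=b$. Write $\mu_i\ge0$ for the eigenvalues of $H$, and let a tilde denote coordinates in an orthonormal eigenbasis. Gradient flow from the origin solves

$$
\phi'(a)=b-H\phi(a),\qquad \phi(0)=0. \tag{1}
$$

This path is bounded, because $H\succeq0$ makes $\|\phi(a)-w^\star\|$ nonincreasing.

Let $S_1,S_2,\dots$ be independent copies of a reset interval $S$, with $S>0$ almost surely and $\tau=\mathbb E[S]<\infty$. Set $t_0=0$ and $t_k=S_1+\dots+S_k$. The reset process is $w(t)=\phi(t-t_k)$ for $t_k\le t<t_{k+1}$. Its stationary mean is the mean at a generic late time,

$$
m=\lim_{t\to\infty}\frac1t\int_0^t\mathbb E[w(s)]\,ds. \tag{2}
$$

Appendix A matches this definition with the observation conventions of [7]. The theorem has three parts.

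**(a) Poisson resetting.** *If $S\sim\mathrm{Exp}(r)$, then $m=\lim_{t\to\infty}\mathbb E[w(t)]=(H+rI)^{-1}b$, the ridge estimator with penalty $r$.*

**(b) Renewal filter.** *For every reset law, $\tilde m_i=g_S(\mu_i)\,\tilde w_i^\star$, where $g_S(0)=0$ and*

$$
g_S(\mu)=1-\frac{1-\mathbb E[e^{-\mu S}]}{\mu\tau},\qquad \mu>0. \tag{3}
$$

**(c) Uniqueness.** *Let $\lambda>0$. Then $g_S(\mu)=\mu/(\mu+\lambda)$ for all $\mu>0$ if and only if $S\sim\mathrm{Exp}(\lambda)$.*

The time average of $w$ over $[0,t_k]$ is $\sum_{j\le k}\int_0^{S_j}\phi(a)\,da$ divided by $\sum_{j\le k}S_j$. Both are sums of i.i.d. integrable terms, so the strong law of large numbers gives the usual renewal-reward ratio

$$
m=\frac1\tau\,\mathbb E\int_0^S\phi(a)\,da. \tag{4}
$$

Here the limit extends to all $t$ and passes to expectations, because $t_{k+1}/t_k\to1$ and $\phi$ is bounded.

Now integrate (1) from $0$ to $S$ and take expectations. By (4),

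$$
\boxed{\ \mathbb E[\phi(S)]=\tau\,(b-Hm).\ } \tag{5}
$$

The left side is what a reset removes. The right side is what the drift supplies during a cycle.

### 2.1 Poisson resetting

If $S\sim\mathrm{Exp}(r)$, then $\tau=1/r$ and $\Pr(S>a)=e^{-ra}$, so (4) reads

$$
m=\int_0^\infty\phi(a)\,re^{-ra}\,da=\mathbb E[\phi(S)]. \tag{6}
$$

The balance (5) becomes $rm=b-Hm$. This is the ridge normal equation, and $m=(H+rI)^{-1}b$.

For $a<t$, the interval $[t-a,t]$ is free of resets with probability $e^{-ra}$. Hence $w(t)$ has the law of $\phi(\min(S,t))$, and $\mathbb E[w(t)]\to\mathbb E[\phi(S)]=m$. This proves (a). A different initial state gives the same limit, since it changes $w(t)$ by a bounded amount on an event of probability $e^{-rt}$.

## 3 Renewal Filters and Uniqueness of the Exponential Law

Put $f_\mu(a)=1-e^{-\mu a}$. In the eigenbasis, (1) has the solution $\tilde\phi_i=f_{\mu_i}\tilde w_i^\star$. Therefore $\tilde m_i=g_S(\mu_i)\tilde w_i^\star$, where $g_S(\mu)$ is the stationary mean of the scalar problem $H=b=\mu$, whose path is $f_\mu$. For that problem, (5) says

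$$
\mathbb E[f_\mu(S)]=\tau\mu\,\bigl(1-g_S(\mu)\bigr). \tag{7}
$$

This is (3), and $f_0=0$ gives $g_S(0)=0$. So (b) holds. Part (a), applied to the scalar problem, is the "if" direction of (c).

Conversely, suppose that $g_S(\mu)=\mu/(\mu+\lambda)$ for all $\mu>0$, and let $T\sim\mathrm{Exp}(\lambda)$. Since $\mathbb E[f_\mu(T)]=\mu/(\mu+\lambda)$, equation (7) gives

$$
\mathbb E[f(S)]=\lambda\tau\,\mathbb E[f(T)] \tag{8}
$$

for every mode $f=f_\mu$. By linearity, (8) also holds for every positive integer power of a mode, because the binomial theorem gives

$$
f_\mu^{\,N}=\sum_{k=1}^N(-1)^{k+1}\binom Nk f_{k\mu}.
$$

Fix $t\ge0$, and for $n=1,2,\dots$ take $N=\lceil ne^{nt}\rceil$. Bernoulli's inequality and $1-x\le e^{-x}$ give

$$
1-Ne^{-na}\ \le\ f_n(a)^N\ \le\ \exp(-Ne^{-na}).
$$

As $n\to\infty$, the quantity $Ne^{-na}$ tends to $\infty$ if $a\le t$ and to $0$ if $a>t$. Thus $f_n(a)^N\to\mathbf 1\{a>t\}$ at every $a\ge0$. These functions take values in $[0,1]$, so bounded convergence in (8) yields

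$$
\Pr(S>t)=\lambda\tau\,e^{-\lambda t},\qquad t\ge0.
$$

At $t=0$ this says $\lambda\tau=1$. Hence $S\sim\mathrm{Exp}(\lambda)$, and the theorem is proved. $\square$

## 4 Second Moments: The Same Balance with Additive Noise

The Poisson covariance formula of [7] can be found in the same way. Between resets, let the state follow $dw=(b-Hw)\,dt+\sigma\,dW$, where the Brownian motion $W$ is independent of the reset times. Put $Q=\sigma\sigma^\top$. At time $a$ after a reset, the state has mean $\phi(a)$, so $m$ is unchanged. Its covariance $C(a)=\int_0^ae^{-Hs}Qe^{-Hs}\,ds$ satisfies $C'=Q-HC-CH$.

Set $z=\phi-m$, and let $G=zz^\top+C$ be the second moment about $m$. Since $b-Hm=rm$, we have $z'=rm-Hz$, and therefore

$$
G'=Q-HG-GH+r\,(mz^\top+zm^\top),\qquad G(0)=mm^\top. \tag{9}
$$

The function $G$ grows at most linearly. As in Section 2.1, the covariance of $w(t)$ therefore converges to $\Sigma=\mathbb E[G(S)]=r\,\mathbb E\int_0^SG(a)\,da$.

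Integrate (9) from $0$ to $S$, take expectations and multiply by $r$. The terms linear in $z$ vanish by (4), which leaves

$$
r\,(\Sigma-mm^\top)=Q-H\Sigma-\Sigma H,
\qquad\text{that is,}\qquad
\tilde\Sigma_{ij}=\frac{\tilde Q_{ij}+r\,\tilde m_i\tilde m_j}{\mu_i+\mu_j+r}.
$$

This is the Lyapunov equation of [7], with its noise and timing contributions. For any target $\beta_0$, the stationary mean squared error is $\|m-\beta_0\|^2+\operatorname{Tr}\Sigma$. It exceeds the squared error of ridge unless $Q=0$ and $b=0$.

## 5 Conclusion and discussion

The argument of [7] is already short on the page, and the saving here is in what the proof depends on.

| Step | Proof in [7] | Present proof |
|---|---|---|
| Poisson identity | Derive and solve a mean equation, or evaluate a matrix double integral | Substitute $\mathbb E[\phi(S)]=m$ in (5) |
| Renewal filter | Find the age law, transform it by parts, and condition on the age | Read (5) in dimension one |
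| Uniqueness | Take a limit to find $\lambda\tau$, then use Laplace uniqueness | Take one limit in (8) |

The last row is the main difference. In [7], the limit $\mu\to\infty$ is applied to the mode $f_\mu$ and determines only the constant $\lambda\tau$. Applied to a power of that mode, the same limit determines the whole reset law. The uniqueness theorem, which carries the real content of (c) (see Appendix B), is then unnecessary. The only limit theorems used for (a)–(c) are the strong law and bounded convergence. Arithmetic laws, atoms and singular designs are all covered by the same argument.

We have not revisited the fluctuation formulas for non-exponential laws or the numerical experiments of [7].

## Appendix A. Conventions for the Observation Time

In [7], a non-arithmetic reset process is observed at a fixed time tending to infinity, and a periodic one at a uniformly random phase. Both conventions agree with (2).

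If $S\equiv\tau$, then (4) is the average of $\phi$ over $[0,\tau]$, which is the random-phase mean. If $S$ is non-arithmetic with finite mean, the time since the last reset converges in distribution [15, Ch. VI]. This standard fact is what makes the fixed-time convention well defined. Since $\phi$ is bounded and continuous, $\mathbb E[w(t)]$ then converges, and its limit must equal its long-run average (2).

## Appendix B. Why a Limiting Step Is Needed

No finite set of curvatures can replace the hypothesis of (c), which confirms a possibility raised in [7]. Given $\mu_1,\dots,\mu_k>0$, a dimension count provides a nonzero polynomial $\psi$ of degree at most $k+2$ that is orthogonal on $[0,1]$ to $1,\ a,\ e^{-\mu_1a},\dots,e^{-\mu_ka}$. For small $\varepsilon>0$,

$$
\lambda e^{-\lambda a}+\varepsilon\,\psi(a)\mathbf 1\{a\le1\}
$$

is a non-exponential probability density on $(0,\infty)$. It has the same mean as $\mathrm{Exp}(\lambda)$ and the same transform at each $\mu_j$. By (3), its filter equals the ridge filter at those $k$ points.

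Now let $\psi$ instead be any bounded measurable function on $[0,1]$ whose Laplace transform vanishes for all $\mu>0$. The transform and its derivative also vanish at $0$, so $\psi$ is orthogonal to $1$ and $a$. The density above then has the ridge filter at every curvature, and (c) forces $\psi=0$ almost everywhere. Any proof of (c) therefore proves Lerch's theorem for such functions. In Section 3, the powers $f_n^N$ do that work.
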